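# Lean Universal Sketches: Near-Optimal Space for Smooth Subquadratic Sums at Small Error in Cash Register Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal sketch reads a stream once and then estimates $\sum_x G(f_x)$ for a function $G$ supplied at query time. The smallest known constructions that cover all moments $F_p$, $0\le p\le2$, use $O(\epsilon^{-2}\log^2 n)$ bits.

We remove almost a full logarithmic factor for streams of at most $n$ unit insertions, in arbitrary order. One sketch of $O(\epsilon^{-2}\log n\,(\log\log n)^2)+\operatorname{polylog}n$ bits, random seeds included, gives a $(1\pm\epsilon)$-approximation with probability $2/3$ for any fixed smooth, nondecreasing $G$ of at most quadratic growth. For $n^{-1/4}\le\epsilon\le(\log n)^{-C}$, with $C$ a large constant, this is within an $O((\log\log n)^2)$ factor of the space needed for $F_2$ alone. In the same range, we prove that allowing deletions forces $\Omega(\epsilon^{-2}\log^2n)$ bits.

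## I. Introduction

Many stream measurements are *$G$-sums* $\sum_xG(f_x)$, where $f_x$ is the frequency of item $x$. Examples include the distinct count, the frequency moments, and the sum that determines entropy. Universal sketches such as UnivMon [2], [3] answer all these queries from one summary. They use logarithmically many sampling levels, each with at least $\epsilon^{-2}$ counters of $\Theta(\log n)$ bits.

SALSA [1] suggests that these counters are too wide. It lets small counters grow by merging, and its experiments found that UnivMon estimates entropy better when counters start at two or four bits. However, it only guarantees that accuracy is no worse than with fixed-size counters. This leaves open how many bits a universal sketch needs, and whether many statistics cost more than one.

**Our Contributions:** Consider at most $n$ unit insertions from a universe of size $n$, and functions $G$ that are nondecreasing while $G(y)/y^2$ is nonincreasing.

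- For smooth $G$, one sketch of $O(\epsilon^{-2}\log n\,(\log\log n)^2)+\operatorname{polylog}n$ bits answers each fixed query with probability $2/3$ (Theorem V.6). This covers every $F_p$ with $0\le p\le2$.
- Without smoothness, one factor $\log\log n$ becomes $\log(\epsilon^{-1}\log n)$ (Corollary V.7).
- For $n^{-1/4}\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a small constant, the smooth class requires $\Omega(\epsilon^{-2}\log n)$ bits. With deletions it requires $\Omega(\epsilon^{-2}\log^2n)$ bits (Theorem VI.1).

Estimating $F_2$ alone takes $\Omega(\epsilon^{-2}\log(\epsilon^2n))$ bits [8]. Thus, at small error, universality is almost free without deletions and costs a logarithmic factor with them. The upper bound concerns space only, and its additive term means that it improves on earlier bounds once $1/\epsilon$ exceeds a fixed power of $\log n$.

## II. Related Work

Universal sketches descend from the subsampling method of Indyk and Woodruff [4]. The functions they can handle in polylogarithmic space are studied in [2], [5]. To our knowledge, the smallest previous sketch for all $F_p$ with $p\le2$ is Wang's [6]. It uses $O(\epsilon^{-2}\log^2n)$ bits, allows deletions, and handles nonnegative mixtures of the functions $1-\cos(sy)$. Our lower bound shows that it is optimal for this family in the stated range of $\epsilon$.

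Cohen [7] obtains doubly logarithmic registers for concave sublinear statistics, which do not include superlinear moments. SALSA [1] and Sublime [19] shorten counters according to the workload.

Our estimator combines the suffix counts of Alon, Matias and Szegedy [9], sample-and-hold [10], and expiry in the style of Misra and Gries [11]. Short signatures replace item names in algorithms for high moments [12] and for the needle problem [13].

The closest technique is due to Velusamy and Yu [14]. Their heavy hitter algorithm keeps $O(\log\log n)$-bit records, forgets exactly when an item was sampled, and verifies it through brief checks that store a full name. We use these three ideas. Their algorithm assumes evenly spread heavy hitters, a known norm, and a random oracle. We need none of these assumptions.

Our final bias correction is a two-level Monte Carlo estimator [15]. The lower bound arranges the reductions of [16], [17] in a two-dimensional grid.

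## III. Preliminaries

In the Cash Register model used here, each *step* inserts one item of $[n]$, and there are at most $n$ steps. The stream and the query are independent of the random bits. We assume $n$ is large, and let $L$ be the power of two in $[\log_2n,2\log_2n)$. The symbol $\lesssim$ hides an absolute constant. "With high probability" (w.h.p.) means with probability $1-n^{-C}$, for a constant $C$ as large as needed.

**Functions:** We call $G:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ *subquadratic* if $G(0)=0$, $G$ is nondecreasing, and $G(y)/y^2$ is nonincreasing. It is *$K$-smooth* if
$$|G(y+1)-2G(y)+G(y-1)|\le K\,G(y)/y^2\qquad(y\ge1).$$
Examples with constant $K$ are $y^p$ for $0\le p\le2$, $\log(1+y)$, $y\log_2(4y)$, and the Huber loss with any threshold. Write $S=\sum_xG(f_x)$.

**Capped Moments:** For an interval $J$ of steps with frequencies $f_J$, put
$$\Phi(J;c)=\sum_x\min(f_J(x),c)^2.$$
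We write $\Phi_t(c)$ for $J=[1,t]$, and $\Phi(c)$ for the whole stream. Subquadratic functions satisfy, for integers $c,y\ge1$,
$$\frac{G(c)}{c^2}\,\Phi(c)\le S,\qquad 0\le G(y+1)-G(y)\le\frac{3G(y)}y.\tag{1}$$

**Lemma III.1.** *There is an $L^{O(1)}$-bit sketch that w.h.p. estimates $\Phi(J;c)$ within a factor $1\pm1/(20L)$. Its state depends only on its seed and on $f_J$.*

*Proof.* Put $a_x=\min(f_J(x)/c,1)^2$ and $\alpha=\sum a_x$, and let $\eta$ be a small multiple of $1/L$. Sample items pairwise independently at rate $q$, and let $X_q=\min(1,F_2(\text{sample})/c^2)$. Summing over the sample,
$$\sum a_x-\sum_{x<y}a_xa_y\le X_q\le\sum a_x.$$
Hence $q\alpha-(q\alpha)^2\le\mathbb EX_q\le q\alpha$.

For each dyadic $q$ down to $\eta/(4n)$, average $L^{O(1)}$ copies, estimating each $F_2$ by [9]. This gives $\mathbb EX_q$ to within $\eta^2$. The smallest $q$ whose average exceeds $\eta$ has $q\alpha=\Theta(\eta)$, and so yields $\alpha(1\pm O(\eta))$. If there is no such $q$, then $\alpha<1$, and $\Phi(J;c)$ is simply $F_2$. ∎

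By a union bound, one seed is correct for all intervals, including adaptively chosen ones. We fix such a seed from now on.

**Parameters:** Given $1\le K\le n$, let $\Lambda$ be the least power of two that is at least $KL$. Set
$$Q=L^4,\qquad D=\Lambda^{20},\qquad Z=D^z,$$
where $z$ is a large integer constant. Exponents written $O(1)$ never depend on $z$.

**Randomness:** The sketch consists of $n^{O(1)}$ *units*, most of them empty at any time. Each unit has a seed, which generates a seed for each item. An item's seed supplies four independent objects: a membership bit and three families of random bits (red, blue, and selection). Unit seeds, item seeds within a unit, and bits within a family are each $O(L)$-wise independent. Polynomial hashing stores all of this in $L^{O(1)}$ bits.

We use the moment form of Bernstein's inequality. If $X$ is a sum of independent nonnegative $X_i$ with $\mathbb EX_i^m\le O(1)^m\,m!\,\mathbb EX_i$ for all $m$, then for even $q$,
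$$\|X-\mathbb EX\|_q\lesssim q\sqrt{1+\mathbb EX}.\tag{2}$$
We only take $q=O(L)$, so the limited independence suffices.

## IV. Techniques

The sketch has one *level* for each power of two $T$. Level $T$ samples items, samples their occurrences at rate $1/T$, and counts the later copies of each sampled occurrence. An occurrence expires when its count falls behind a clock. This section builds the clocks, compensates for expired occurrences, and samples in a way that lets us erase item names.

**Clocks:** A clock is a nondecreasing integer function $\sigma(t)$ with $\sigma(0)=0$. Its *ticks* in step $t$ follow the arrival in that step. Step $t$ has *stamp* $\sigma(t-1)$, and $[i,t]$ has *span* $\sigma(t)-\sigma(i-1)$. At time $t$, an occurrence from step $i$ has *age* equal to this span. Its *count* $r$ is the number of later copies of its item so far.

For each power of two $T\le2n$, maintain a nondecreasing estimate $\widetilde\Phi_t(T)\in[\Phi_t(T),2\Phi_t(T)]$. A *guess* is a power of two $\varphi\in[T^2,4n^2]$. The pair $(T,\varphi)$ is *active* while $\widetilde\Phi_t(T)\le\varphi$. The smallest guess $\varphi_T$ that is active at the end satisfies
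$$\max(T^2,\Phi(T))\le\varphi_T\le\max(T^2,4\Phi(T)).\tag{3}$$
In particular, $\varphi_T\le4\varphi_{T'}$ for $T\le T'$, and $\varphi_{2T}\le16\varphi_T$.

Each active pair runs a *coarse* clock, with parameter $\gamma=1$. If $T>Q$ it also runs a *fine* clock, with $\gamma=Q$; otherwise its fine clock is zero. Clocks stop when their pair becomes inactive.

Both clocks follow the same rule. For each power of two $c\le T/\gamma$, group the stamps into consecutive blocks of $c$. Let $W_c$ contain the arrivals of the current and previous blocks. Define
$$\psi_c(y)=\min(y,\tfrac c{16})^2-\min(y,\tfrac c{32})^2+\tfrac1L\min(y,c)^2,$$
$$P=\sum_c\frac1c\sum_x\psi_c(f_{W_c}(x)),\qquad \beta_t=\frac{A\sqrt{\varphi\,\widetilde\Phi_t(T)}}{\gamma T},$$
where $A$ is a large constant. Lemma III.1 gives an estimate $\widetilde P\in[P,2P]$. After each arrival, the clock ticks until $\widetilde P\le\beta_t$. This terminates because the $W_c$ eventually become empty. All clocks together take $L^{O(1)}$ bits.

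Call an occurrence *fresh* if its age is at most $c$ for some power of two $c\le T/\gamma$ with $r+1\le c\le16(r+1)$.

**Lemma IV.1.** *The clocks of an active pair have the following properties.*

*(a) After step $t$ there are $O(\beta_t)$ fresh occurrences.*

*(b) If $J$ has span at most $c$, a power of two with $c\le T/\gamma$, then $\Phi(J;c)\lesssim Lc\varphi/(\gamma T)$.*

*(c) There are at most $\gamma T/8$ ticks in total.*

*(d) Let $T_1<\dots<T_s$ have successive ratios at least $L$, and let $J_1<\dots<J_s$ be disjoint intervals. Measuring $J_j$ by the clock of $(T_j,\varphi_{T_j})$,*
$$\sum_j\frac{\varphi_{T_j}}{\gamma T_j}\operatorname{span}(J_j)\lesssim\varphi_{T_s}.$$

*Proof.* After step $t$ we have $P\le\beta_t$, and an interval of span at most $c$ ending at $t$ lies in $W_c$. The last term of $\psi_c$ gives (b). A fresh occurrence is among the last $c$ copies of an item with $\psi_c(f_{W_c}(x))\ge3(c/32)^2$, which gives (a).

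A tick occurs only when $P>\beta_t/2$. There are at most $\Phi_t(T)/T^2$ items of current frequency at least $T$, and each contributes at most $T/\gamma$ to $P$. Together they contribute at most $\beta_t/A$. Call the contribution of the other items the *cost* of the tick. It is at least $\beta_t/4$.

Consider a collection of cost terms in which each scale $c$ comes from only one clock. Suppose they involve only $Y$ occurrences of some item. A block is current for at most $c$ ticks. The item therefore pays at most $\psi_c(y)$ for that block, where $y$ counts its involved occurrences in the block and its predecessor. These numbers $y$ sum to at most $2Y$, and
$$\psi_c(y)\le cy\,\mathbf 1[c<32Y]+yY/L.$$
Summing over blocks and scales, the item pays $O(Y^2)$.

Thus one clock has cumulative cost $O(\Phi_t(T))$ at time $t$. Positive costs $\kappa_i$ with partial sums $C_i$ satisfy $\sum\kappa_i/\sqrt{C_i}\le2\sqrt{C_{\rm last}}$. The number of ticks is therefore at most
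$$\sum_i\frac{4\gamma T\,\kappa_i}{A\sqrt{\varphi\,\Phi_{t_i}(T)}}\lesssim\frac{\gamma T}A,$$
which proves (c).

For (d), discard the first $\lfloor2T_j/L\rfloor$ ticks in each $J_j$. They contribute $O(\varphi_{T_s})$ in total. For the remaining ticks, each $W_c$ with $c\le T_j/L$ lies inside $J_j$. So at these small scales, different $j$ involve disjoint occurrences. The ranges $(T_j/L,T_j]$ of the other scales are disjoint.

The $O(Y^2)$ bound applies to both groups. Hence the cumulative cost over all the intervals, at a time $t\in J_j$, is $O(\Phi_t(T_j))$. A tick at that time has weight
$$\frac{\varphi_{T_j}}{\gamma T_j}\lesssim\frac{\sqrt{\varphi_{T_s}}\;\kappa_i}{\sqrt{\Phi_t(T_j)}}.$$
The same summation proves (d). ∎

Draw one global $\theta$ uniformly from $\{1,1+1/D,\dots,2\}$. The *main clock* of a pair is
$$\sigma=\big\lfloor\theta\,(\text{coarse}+\lfloor\text{fine}/Q\rfloor)\big\rfloor.$$
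Ages and stamps refer to it unless we say otherwise. It has at most $T/2$ ticks. Its spans dominate coarse spans, and a span below $R$ implies a fine span below $QR$.

Part (d) also holds for main clocks with $\gamma=1$, because rounding adds only $O(\sum_j\varphi_{T_j}/T_j)$. Write $\sigma_T$ for the main clock of $(T,\varphi_T)$. Then $\sigma_1=0$, and we set $\sigma_{1/2}=0$.

**Compensating for Expired Occurrences:** Fix a clock and an item with occurrences $1,\dots,f$. For $j\in\{1,2\}$, define
$$d_j(i)=\max_t\big(j\cdot\text{age}-\text{count}\big)\ge0,\qquad e_j(i)=\max(d_j(i)-1,0),$$
where the age and count are those of occurrence $i$ at time $t$. Put $e_j(f+1)=0$ and
$$\nu(i)=2\cdot\mathbf 1[d_1(i)=0]-\mathbf 1[d_2(i)=0],\qquad N(i)=\sum_{i'\ge i}\nu(i').$$
An occurrence whose age ever exceeds its count gets weight zero. The next lemma shows how earlier occurrences of weight two make up for it.

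**Lemma IV.2.** *If the clock has $B$ ticks in total, then*
$$N(i)=f-i+1+2e_1(i)-e_2(i)\in[f-i+1-2B,\ f-i+1].$$
*Moreover, the number of $i\in[u,v]$ with $d_2(i)>0$ is at most twice the number of ticks between occurrences $u$ and $v+2B+2$. If the latter does not exist, we count until the end of the stream.*

*Proof.* Let $b_i$ count the ticks between occurrence $i$ and the next one, or the end. Then $d_j(i)=jb_i+e_j(i+1)$, so
$$\mathbf 1[d_j(i)>0]=jb_i+e_j(i+1)-e_j(i).$$
Sum from $i$ to $f$ and substitute into $N(i)$. The $b_i$ cancel, giving the identity. The range follows from $2e_1\le e_2\le2B$.

For the last claim, sum from $u$ to $v$. A positive $e_2(v+1)$ is attained at a count below $2B$, and is at most twice the age at that time. ∎

**Sampling Occurrences:** Fix a pair $(T,\varphi)$ and put $c^*=\max(1,T/Q)$. For a power of two $c<c^*$, an occurrence *passes test $c$* if its count reaches $c$ before its fine age does. Its *type* is the first test that it does not pass, or $c^*$ if it passes all of them. When the type becomes known to be $c$, the count $r$ satisfies $c/2<r+1\le c$.

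There are two independent colors, red and blue. For each color and each $c$, an item has:

- one *gate* per block of $c$ fine stamps, open with probability $c/c^*$;
- one *coin* per step, on with probability $c^*/(cT)$.

An occurrence of type $c$ receives the color if its type-$c$ gate is open and its type-$c$ coin is on. This has probability exactly $1/T$. The open gate will later identify the item approximately, at no storage cost.

An occurrence *survives* if $d_1=0$ for the main clock. Let $I$ be the first surviving blue occurrence. Let $I'\ge I$ be the first blue occurrence with $d_2=0$. Each equals $f+1$ if no such occurrence exists. Put
$$U=(I'-1)/T+\#\{\text{colors given to the first }I'+2T\text{ occurrences}\}.$$

**Lemma IV.3.** *Every fixed moment of $U$ is $O(1)$, even conditioned on a given occurrence receiving a given color. W.h.p., $U=O(L^2)$.*

*Proof.* For $c<c^*$, a block contains at most $c$ type-$c$ occurrences of the item, since otherwise the first would pass test $c$. Given an open gate, the number that are colored is binomial with mean at most one. Occurrences of type $c^*$ are colored independently. So (2) applies to the number of colored occurrences in any fixed set. The conditioning affects just one such binomial.

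By Lemma IV.2, at most $T$ occurrences have $d_2>0$. For large $u$, the event $U>u$ therefore requires one of two deviations:

- a fixed set of at least $uT/8-2T$ occurrences has no blue;
- the first $(u/8+3)T$ occurrences receive more than $7u/8$ colors.

By (2), each has probability $(O(q)/\sqrt u)^q$. Take $q$ constant for the moments, and $q=\Theta(L)$ for the last claim. ∎

## V. Making Universal Sketches Lean

We first give an unbiased estimator that stores item names. We then imitate it with short records, and use a small number of full records to cancel the resulting bias.

**The Estimator:** Fix a smooth $\chi$ that rises from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Let $H_1=G$ and $H_T(y)=G(y)\chi(y/T)$ for $T\ge2$, all extended by zero to negative arguments. For $y\ge1$, their first and second differences are $O(G(y)/y)$ and $O(KG(y)/y^2)$.

Let $N_T$ be the function $N$ for the clock $\sigma_{T/2}+\sigma_T$. For an item $x$ and a level $T\le n$, define
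$$\Psi(i)=H_T(N_T(i))-H_{2T}(N_{2T}(i)),\qquad w(i)=\Psi(i)-\Psi(i+1),$$
$$Y_T(x)=\Psi(I)+T\sum_{i<I,\ i\text{ red}}w(i).\tag{4}$$

We call $\sigma_{T/2}+\sigma_T$ and $\sigma_T+\sigma_{2T}$ the *estimator clocks*. Each has at most $3T/2$ ticks, and its spans dominate those of $\sigma_T$. Hence $w(i)=0$ unless $i$ survives. By Lemma IV.2, both $\Psi(i)$ and $w(i)$ are determined by the final count $r$ of occurrence $i$ and its four values $d_j$.

Put $y=r+1$. Both terms vanish if $y<T$. Otherwise,
$$|\Psi(i)|+T|w(i)|\lesssim T\,G(y)/y\le\sqrt{G(T)G(y)}.\tag{5}$$
This uses only (1) and the fact that the arguments of $H_T$ and $H_{2T}$ lie in $[y-O(T),y]$.

**Lemma V.1.** *For each item $x$ and each $\theta$,*
$$\sum_T\mathbb EY_T(x)=G(f_x),\qquad\sum_T\frac{\varphi_T}{T^2}\,\mathbb EY_T(x)^2\lesssim G(f_x)\,S\log L.$$

*Proof.* The red bits are independent of $I$, so $\mathbb EY_T(x)=\Psi(1)$. These values telescope to $H_1(N_1(1))=G(f_x)$.

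Write $f=f_x$. Only levels $T\le f$ contribute, and they have $\varphi_T\le4\Phi(f)$. By (5) and Lemma IV.3, outcomes with $f<64T$ or $I>f/2$ contribute $O(G(f)^2(T/f)^3)$ to $\mathbb EY_T^2$. Their weighted sum over levels is $O(G(f)^2\Phi(f)/f^2)$.

In the other outcomes, all arguments lie in $[f/4,f]$, where $H_T=H_{2T}=G$. Thus $|Y_T|\lesssim U\,TG(f)/f$. Call $i$ *late* if $d_2(i)>0$ for either estimator clock. If $i\le I$ is not late, both clocks give $N(i)=f-i+1$ and $\nu(i)=1$, so $\Psi(i)=w(i)=0$.

A nonzero $Y_T$ therefore needs a colored late occurrence $i\le I$. For such an $i$ we have $1+i/T\le2(1+U)$. A union bound and the conditional moments of $U$ bound the contribution to $\mathbb EY_T^2$ by a constant times
$$\Big(\frac{TG(f)}f\Big)^2\omega_T,\qquad\text{where}\quad\omega_T=\frac1T\sum_{i\text{ late}}(1+i/T)^{-2}.$$

Indices outside $[T/L,LT]$ contribute $O(1/L)$ to $\omega_T$. Let $J_T$ run from occurrence $\lceil T/L\rceil$ to just before occurrence $2LT$, or to the end of the stream. By Lemma IV.2,
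$$\omega_T\lesssim\frac1L+\frac1T\sum_{T'\in\{T/2,T,2T\}}\operatorname{span}_{\sigma_{T'}}(J_T).$$

Split the levels into $O(\log L)$ geometric progressions of ratio $4L^2$. In each progression the intervals $J_T$ are disjoint and increasing. Lemma IV.1(d) and (3) give $\sum_T\varphi_T\omega_T\lesssim\Phi(f)\log L$. Finally, $G(f)\Phi(f)/f^2\le S$ by (1). ∎

**Exact Units:** A unit of the pair $(T,\varphi)$ takes each item as a *member* with probability
$$p=\frac{T^2}{Z\varphi}$$
and ignores all other items. When a member arrives, the unit creates a *candidate* for each color and each $c$ whose gate is open and whose coin is on. A candidate stores the item, its count, its ages, and the running values $d_j$. By (3), only $O(1)$ guesses at the neighboring levels are compatible with $\varphi_T=\varphi$. We keep the values $d_j$ for all of them.

A candidate is discarded once its type is known not to be $c$. It becomes a *probe* once its type is known to be $c$. Candidates and probes are kept in order of birth, and die when their age exceeds their count. An item creates no more candidates once it has a blue probe of count at least $T$, since that probe cannot die.

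At the end of the stream, pending tests fail, and the unit computes $X=\sum_{\text{members }x}Y_T(x)$ exactly.

**Lean Units:** A lean unit treats candidates in the same way, but erases the item when a candidate becomes a probe. A lean probe keeps its color and the following data, $O(\log D)$ bits in all.

1. An estimated count $\hat r$. The probe's *phase* $R$ is the least power of two above $\hat r$. The estimate is a multiple of $s_R=\max(1,R/D^3)$, initially obtained by rounding down. Thus the first phase equals the type.
2. For each clock, an estimated age $\hat a$ with $\text{age}\le\hat a\le(1+O(1/D))\,\text{age}$, exact for ages up to $D$. To maintain it, round the birth stamp down to successively coarser dyadic grids, and store its grid offset from the current clock value.
3. For each estimator clock, the running maxima $\hat d_j$ of $j\hat a-\hat r$, rounded up to multiples of $\max(1,T/D)$.

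The probe dies when $\hat a>\hat r$ on the main clock.

To update $\hat r$, the probe uses checks. An arriving member *matches* in phase $R$ if it has an open gate, of type at most $R$, whose block meets the current fine stamp or one of the preceding $QR$ stamps. The probe's original item always matches. Each arrival is also *selected* for phase $R$ with probability $1/s_R$.

A selected matching arrival starts a *check*, which stores that item's name and is attached to the probe. The check succeeds when its own count $r$ reaches $h_R=\lfloor R/D^4\rfloor$. It fails if its age first reaches $D(r+1)$. A success adds $s_R$ to $\hat r$. Pending checks are discarded when their probe dies or changes phase.

No candidates are created while the unit has a blue probe with $\hat r\ge T$. Nothing is created while it holds $L^4$ entries, counting candidates, probes and checks.

At query time, the unit ignores probes with $\hat r<\lfloor T/2\rfloor$. It evaluates (4) with the oldest remaining blue probe and the red probes before it, or with all remaining red probes if there is no blue one. Each term uses that probe's own estimates, with the values $N$ clipped to at most $\hat r+1$. Call the result $\widehat X$.

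**Accuracy Without Interference:** An item *feeds* a probe by founding it or by completing a successful check for it. A probe is *pure* if it has only one feeder. The *solo run* of $x$ is the execution with $x$ as the only member and with no limit on entries. The next two lemmas hold for every $\theta$, every stream prefix, and every active pair.

**Lemma V.2.** *W.h.p., every pure probe has $\hat r\le2r$, and every solo run has the following properties.*

*(a) We have $|\hat r-r|\lesssim r/D$, and $\hat r=r$ when $r<D$.*

*(b) All probes start among the first $I'+2T$ occurrences, so there are at most $U$ of them.*

*(c) There are $O(L^3)$ entries at any time, and $D^{O(1)}$ checks overall.*

*Proof.* For fixed $R$, the stream and the clocks determine which occurrences would complete a successful check. Call them *good*. Take any run of at most $R$ consecutive occurrences of an item. By (2), w.h.p. the number of selected good occurrences, times $s_R$, is within $R/D$ of the number of good ones. The same holds without the word "good". Also, any $h_R$ consecutive occurrences contain $O(L)$ selected ones. A union bound covers all items, phases and runs.

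A failing check spans at least $D$ ticks for each copy of its item that it covers. Greedily choosing disjoint such spans shows that, during a phase, at most $R/D$ occurrences would have started a check that has already failed. At most $h_R$ more are unresolved.

The phase thus adds error $O(R/D)$, and none if $R\le D^3$. Summing over phases gives (a). The entry limit can only suppress successes, so $\hat r\le2r$ holds for every pure probe.

A probe from $I'$ always has age at most $r/2$, so by (a) it does not die. It stops admissions before its count reaches $2T$, unless they stopped earlier. This proves (b).

For (c), there are $O(L^2)$ probes. Each has $O(L)$ pending checks, and $O(D^3)$ checks per phase. Candidates for type $c$ lie among the last $c$ occurrences, so w.h.p. there are $O(L)$ for each type. ∎

**Bounding Interference:** Call an item *big* if its frequency is at least $T/D^5$. There are at most $D^{10}\varphi/T^2$ big items. Below, $\delta$ denotes quantities of the form $D^{O(1)}/Z$. In particular, a unit has at most $\delta$ big members in expectation.

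An item that feeds in phase $R$ has more than $R/D^4$ occurrences. Hence the last feeder $y$ of any probe satisfies
$$\hat r+1\le2D^4f_y.\tag{6}$$
So every probe used at query time has a big feeder.

A unit is *clean* for $x$ if $x$ is its only big member, $x$ feeds only probes that it founded, and those probes evolve as in the solo run.

**Lemma V.3.** *(a) At a fixed time, a unit has a live probe that is not pure with probability at most $\delta/Z$.*

*(b) Given that a big item $x$ is a member, the unit is clean for $x$ with probability at least $1-\delta$.*

*Proof.* For $R\le T$ and $v$ a multiple of $R$, the *window* $(v,R)$ consists of the steps with stamps in $[v,v+3R]$. We treat phases above $T$ as phase $T$, whose window $(0,T)$ is the whole stream. In a window, an item is:

- *open* if it would match in phase $2R$ at some step;
- *frequent* if it occurs more than $R/D^4$ times;
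- *visible* if it is an open, frequent member.

A window covers $O(QR)$ fine stamps. Summing over types, an item is open with probability $O(LQ^2R/T)$.

A window is also a union of $O(1)$ single steps and $O(1)$ intervals of span at most $R$. By Lemma IV.1(b), it has $O(D^8L\varphi/(RT))$ frequent items. Multiplying these two bounds by $p$, some item is visible there with probability at most $\delta$.

For a probe with birth stamp $b$, let its $R$-window be $(R\lfloor b/R\rfloor,R)$. This window contains all its steps in phases up to $2R$. If $z$ feeds it in phase $R$, then $z$ is visible in that window. Both the founder and the next feeder are open there.

For (a), let $y$ be the last feeder, feeding in phase $R$. Then $y$ is frequent in one of the $O(1)$ windows of scale $R$ that cover the current clock value. Let $z$ be the last feeder different from $y$, feeding in phase $R'\le R$. In one of $O(R/R')$ windows of scale $R'$, the item $z$ is visible and $y$ is open. Different items have independent bits, so the probability is at most a constant times
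$$\sum_{R'\le R}\frac{D^8L\varphi}{RT}\cdot p\cdot\frac R{R'}\cdot\frac{LQ^2R'}T\cdot\delta=\frac{D^{O(1)}}{Z^2}.$$

For (b), first exclude a second big member. Next exclude any window in which $x$ is open and another item is visible. The latter has probability $O\big(\sum_R(T/R)(LQ^2R/T)\,\delta\big)$. After these exclusions, no probe is fed by both $x$ and another item.

It remains to show that other items do not fill the unit when $x$ needs room. At a fixed time, an entry belonging to another member requires one of the following *traces*. Each trace depends only on that member's bits.

*Candidate trace.* The member has an occurrence of unresolved type with an open gate and a coin that is on. Such occurrences are fresh for the fine clock. By Lemma IV.1(a), the expected number of candidates is
$$O\Big(\frac\varphi{QT}\cdot\frac{Lp}T\Big)=O\Big(\frac1{L^3Z}\Big).\tag{7}$$

*Probe trace.* The member is visible in one of the $O(L)$ windows covering the current clock value. This has probability at most $\delta$.

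*Check trace.* The member has a selected matching occurrence whose check would still be pending, for some phase $R$. Let $c$ be the least power of two above the check's count. If $Dc>T$, the item is big. Otherwise its age is below $Dc$, and Lemma IV.1(b) bounds the number of eligible occurrences by $O(LD\varphi/T)$. Each belongs to a member, matches, and is selected with probability $O(p\cdot(LQ^2R/T)\cdot D^3/R)$. Summing over $c$ and $R$ again gives $\delta$.

The solo run creates a check or a candidate of the correct type at only $D^{O(1)}$ steps. These steps are independent of the other items' bits. With probability $1-\delta$, no other member leaves a trace just before any of them. By Lemma V.2(c), the entry limit then blocks none of these creations. ∎

**Lemma V.4.** *For $\varphi=\varphi_T$, with the expectation also over $\theta$,*
$$\mathbb E(\widehat X-X)^2\lesssim p\,G(T)\,S/L^2.$$

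*Proof.* Put $E_x=\sqrt{G(T)G(f_x)}$, so that $\sum_xE_x^2=G(T)S$. By (5) and (6),
$$|\widehat X-X|\lesssim D^5\sum_{\text{big members }x}(1+U_x)E_x.$$

First consider units that are not clean, and expand the square. By Cauchy–Schwarz and Lemmas IV.3 and V.3, the diagonal terms contribute $O(D^{10}\sqrt\delta\,p\sum E_x^2)$. The other terms contribute
$$O\Big(D^{10}p^2\big(\textstyle\sum_{x\text{ big}}E_x\big)^2\Big)=O\Big(D^{10}\delta\,p\sum E_x^2\Big).$$
Both are small enough when $z$ is large.

Now take a unit that is clean for $x$. The failure events of Lemmas IV.3 and V.2 contribute negligibly by the same estimate, so we exclude them.

Each probe makes five sign decisions: whether it survives, and whether each of four values $d_j$ is zero. These decisions are exact while $r<D/8$. For larger $r$, an age equals $\theta$ times a quantity independent of $\theta$, up to an additive $2$. So the maximum of $j\cdot\text{age}/r$ over those times is $\theta M\pm O(1/D)$, for some $M$ independent of $\theta$.

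A decision can therefore be wrong only if $|\theta M-1|=O(1/D)$, which has probability $O(1/D)$. Colors do not depend on $\theta$, and only the $O(L^2)$ colored occurrences among the first $O(L^2T)$ matter. Thus some decision is wrong with probability $O(L^2/D)$. In that case $\hat r\le2f_x$ and (5) still bound the error by $O(L^2E_x)$.

Suppose all decisions are right. Then both outputs use the same probes, apart from terms equal to zero. The estimates satisfy $|\hat r-r|\lesssim r/D$. They also satisfy $|\hat d_j-d_j|\lesssim T/D$, because positive maxima occur at counts $O(T)$.

If $r\le20T$, every argument of $H_T$ and $H_{2T}$ changes by $O(T/D)$. Each term of (4) then changes by $O(KG(T)/D)$, and both versions vanish unless $r+1\ge T/2$.

If $r>20T$, both functions equal $G$. Each term is built from differences of $G$ near $r$, of total length $O(T)$ once the factor $T$ in (4) is included. Shifting all its arguments by $O(r/D)$ changes it by
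$$O\Big(T\cdot\frac rD\cdot\frac{KG(r)}{r^2}\Big).$$
The errors in $\hat d_j$ change it by $O(TG(r)/(Dr))$.

In both cases a term changes by $O(KE_x/D)$. Clean units therefore contribute
$$O\big(L^6/D+L^4K^2/D^2\big)\,p\sum E_x^2,$$
which suffices. ∎

**Lemma V.5.** *Fix $\theta$ and a time $t$, and put $\rho=\sqrt{\Phi_t(T)/\varphi}$. In expectation, a unit of either kind has $O((\rho+L^{-2})/Z)$ probes, and $O(1/(L^3Z))$ candidates and checks.*

*Proof.* Outside the negligible failure event of Lemma V.2, a live exact or pure probe has age at most $2r$. If its item has frequency at most $T/4$, its founding occurrence is fresh for the coarse clock. The expected number of these probes is $O(\beta_tp/T)=O(\rho/Z)$.

There are $O(\Phi_t(T)/T^2)$ other items. When such an item is a member, it has $O(1+L^4\delta)=O(1)$ probes in expectation, by Lemmas IV.3, V.2 and V.3(b). This adds $O(\rho^2/Z)$. Probes that are not pure, together with their checks, add at most $L^4\delta/Z$. Candidates are bounded by (7).

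It remains to count checks attached to pure probes. Such a probe needs a member $x$ that has a colored fresh occurrence or has frequency above $T/4$. The expected number of these members is $O(1/Z)$.

A check on $x$ itself needs a selected occurrence among the last $h_R$, for some $R$. This has probability $O(L/D)$, independently of the colors. A check on another item needs a check trace, of probability $\delta$. The expected number of these checks is thus $O(L^4(L/D+\delta)/Z)$. ∎

**Theorem V.6.** *Let $0<\epsilon<1/2$ and $1\le K\le n$. There is a one-pass sketch for at most $n$ unit insertions from $[n]$ that uses*
$$O\big(\epsilon^{-2}\log n\cdot\log\log n\cdot\log(K\log n)\big)+(\log n)^{O(1)}$$
*bits, including its randomness. For every fixed stream and every fixed $K$-smooth subquadratic $G$, supplied at query time, it returns $(1\pm\epsilon)\sum_xG(f_x)$ with probability at least $2/3$.*

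*Proof.* If $\epsilon<n^{-1/2}$, store the stream. Otherwise, let $k$ be an integer equal to a large constant times $\epsilon^{-2}\log L$. Each active pair with $T\le n$ runs $kZ$ lean units. It also runs $kZ/L$ *audit* units, each of which executes both the exact and the lean algorithm with the same random bits.

At query time, omit levels with $\widetilde\Phi(T)<T^2$. No item reaches frequency $T$ at such a level, so every $Y_T(x)$ is zero. The other levels have $\varphi_T\le4\Phi(T)$. Using the pairs $(T,\varphi_T)$, with membership probabilities $p_T$, return
$$\widehat S=\sum_T\frac1{p_T}\Big(\operatorname*{avg}_{\text{lean units}}\widehat X+\operatorname*{avg}_{\text{audit units}}(X-\widehat X)\Big).$$

By Lemma V.1, $\mathbb E[\widehat S\mid\theta]=S$. Given $\theta$, units and items are pairwise independent. Lemmas V.1 and V.4, followed by (1), give
$$\operatorname{Var}\widehat S\lesssim\frac1k\sum_T\frac{\varphi_T}{T^2}\sum_x\mathbb EY_T(x)^2+\frac Lk\sum_T\frac{\varphi_TG(T)}{T^2}\cdot\frac S{L^2}\lesssim\frac{S^2\log L}k.$$
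Chebyshev's inequality gives the required accuracy with probability $0.9$.

For space, the values $\rho$ of a level's active guesses form a geometric series with sum $O(1)$. By Lemma V.5, at any time the sketch has in expectation:

- $O(kL)$ lean probes, of $O(\log D)$ bits each;
- $O(k)$ exact probes, candidates and checks, of $O(L)$ bits each.

Every lean unit occupies $L^{O(1)}$ bits. W.h.p., so does every item within an exact unit, and we truncate its contribution at that bound. Applying (2) shows that the totals exceed twice their means by at most $L^{O(1)}$, w.h.p. at all times.

We store only nonempty units, in index order, with the gaps between their indices. There are $O(kZL^2)$ units in all, so this adds $O(kL\log(ZL))+L^{O(1)}$ bits. The sketch aborts if it exceeds the resulting bound. Since $\log Z=O(\log(KL))$, the theorem follows. ∎

**Corollary V.7.** *In the same model, one sketch of*
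$$O\big(\epsilon^{-2}\log n\cdot\log\log n\cdot\log(\epsilon^{-1}\log n)\big)+(\log n)^{O(1)}$$
*bits gives the same guarantee for every fixed subquadratic $G$.*

*Proof.* Assume $G\not\equiv0$ and $\epsilon\ge n^{-1/2}$. Extend $G$ to real $y\ge1$ by interpolating $\log G$ linearly in $\log y$. Define $\widetilde G(0)=0$ and
$$\widetilde G(y)=\frac1\epsilon\int_0^\epsilon G(e^sy)\,ds.$$
This function is subquadratic, and $G\le\widetilde G\le e^{2\epsilon}G$. The identity $y\widetilde G'(y)=(G(e^\epsilon y)-G(y))/\epsilon$ shows that it is $O(1/\epsilon)$-smooth. Apply Theorem V.6 and rescale $\epsilon$. ∎

## VI. Lower Bounds

For a power of two $F$, let
$$G_F(y)=\frac{y^2}{y^2+F^2}=\int_0^\infty(1-\cos sy)\,Fe^{-Fs}\,ds.$$
These functions are subquadratic and $O(1)$-smooth. The integral shows that they also belong to the family of [6].

**Theorem VI.1.** *There is a constant $\epsilon_0>0$ such that the following holds for $n^{-1/4}\le\epsilon\le\epsilon_0$. Suppose a one-pass sketch gives a $(1\pm\epsilon)$-approximation of each fixed $G_F$-sum with probability $2/3$, on streams of at most $n$ unit updates over $[n]$. Then it needs $\Omega(\epsilon^{-2}\log n)$ bits. If deletions are allowed, it needs $\Omega(\epsilon^{-2}\log^2n)$ bits, even when frequencies stay nonnegative.*

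*Proof.* We use augmented indexing [17], [18]. Alice holds $N$ bits, and Bob holds an index and all the bits after it. For Bob to recover the indexed bit with any constant probability above $1/2$, Alice must send $\Omega(N)$ bits, even with public randomness.

Let $B=\lfloor(\log_2n)/5\rfloor$. Let $k$ be an odd integer near a small constant times $\epsilon^{-2}$, and let $m=Ck$ for a large constant $C$. Alice has one block $\xi\in\{\pm1\}^k$ for each pair $(a,b)$ with $B\le a<2B$ and $0\le b<B$. The blocks are ordered by $a$.

For each block, the players draw public uniform vectors $r_1,\dots,r_m\in\{\pm1\}^k$. They reserve disjoint groups $(l,+)$ and $(l,-)$ of $2^{a-b}$ items for each $l\le m$. Alice inserts every item of the group $(l,\operatorname{sign}\langle\xi,r_l\rangle)$ exactly $2^b$ times, and sends the sketch.

To recover $\xi_i$ in block $(a,b)$, Bob deletes all blocks with larger $a$. For each $l$, he then inserts every item of the group $(l,r_l[i])$ exactly $2^b$ times. He queries $G_{2^b}$. The numbers of items and updates are $O(mB4^B)\le n$.

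Let $\mathcal A$ count the indices $l$ for which both players chose the same group. Since $G_F(F)=1/2$ and $G_F(2F)=4/5$, the true sum is a known number minus $2^{a-b}\mathcal A/5$.

A remaining block $(a',b')$ contributes $O(m2^{a-b}\cdot2^{a'-a}\cdot2^{-|b'-b|})$. So the whole sum is $O(m2^{a-b})$, and Bob learns $\mathcal A$ to within $O(\epsilon m)$.

The agreements are independent. Each has probability $1/2+\xi_i\alpha$, where
$$\alpha=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{4\sqrt k}.$$
With probability $0.99$, the value $\mathcal A-m/2$ has sign $\xi_i$ and magnitude at least $m/(8\sqrt k)$. This exceeds Bob's error, so he succeeds with probability at least $0.65$. The sketch therefore has $\Omega(kB^2)$ bits.

Using only $a=B$ requires no deletions and gives $\Omega(kB)$. ∎

## VII. Conclusions

For $n^{-1/4}\le\epsilon\le(\log n)^{-C}$, a universal sketch for smooth subquadratic sums over unit insertions needs $\epsilon^{-2}\log n$ bits, up to an $O((\log\log n)^2)$ factor. This is nearly the cost of $F_2$ alone. The saving is impossible for sketches that support deletions.

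We have not closed the $(\log\log n)^2$ gap. One factor comes from the variance in Lemma V.1, and the other from the size of a probe. We also leave open whether the additive polylogarithmic term can be removed, which matters for constant $\epsilon$, and whether the same space is possible with fast updates or with merging.
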